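\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Vm}{V^{\uparrow}}
\newcommand{\Vo}{V^{\star}}
\newcommand{\Qo}{Q^{\star}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\Em}{\mathcal{E}_{\max}}
\newcommand{\one}{\mathbf{1}}

\title{EUBRL without Variances: A Short Proof of the\\ Regret and Sample Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp guarantees for exploration are usually proved by keeping track of variances. We give a short proof, in which no variance appears, of the nearly minimax-optimal regret and sample complexity bounds that Ma and Lee stated for \texttt{EUBRL} in discounted MDPs. It uses only convexity and Ville's inequality. Both bounds, and their extension to a class of priors, follow from one estimate. The statement needs one correction. The bounds hold with updates at every step if regret refers to the policy actually executed. They hold for the current stationary policy if updates occur when a count doubles. A two-state example shows that they fail when every-step updates are combined with the stationary value, as in the original text.
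\end{abstract}

\section{Introduction}
How much machinery does it take to show that an agent explores optimally? The usual answer has three parts: a Bernstein-type inequality, a law of total variance, and a recursion for the variance of the estimation error. \citet{lee25} removed variances from the algorithm. They showed that a bonus proportional to the inverse visit count suffices in episodic MDPs, because it keeps the value estimate almost optimistic. Variances remain central to their proof.

\citet{ma25} carried this \emph{quasi-optimism} to discounted MDPs and to the Bayesian algorithm \texttt{EUBRL}. Their main results, Theorems~2--4, are a regret bound, a sample complexity bound, and the extension of both to a class of priors. Their argument uses the variance decompositions of \citet{lee25}, eight concentration events, an auxiliary MDP, and a look-ahead stopping time for each step. Sample complexity takes a second pass with modified visit counts.

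In this paper, we replace that argument by five short lemmas and one summation. Our contributions are as follows:
\begin{itemize}
\item We bound, over all time, the total amount by which the per-step regret exceeds a threshold. The regret and sample complexity bounds follow at once, with the rates, parameter ranges and scaling factors of \citet{ma25}.
\item We obtain their prior-dependent bounds by checking one two-sided inequality.
\item We determine which combinations of update schedule and regret definition obey these bounds (Table~\ref{tab:scope}). The combination written in \citet{ma25} does not, and changing either of its two choices restores the result.
\end{itemize}

\begin{table}[h]
\centering
\caption{Status of the frequentist bounds. The terms are defined in Sections~\ref{sec:metrics} and~\ref{sec:alg}.}
\label{tab:scope}
\begin{tabular}{lcc}
\toprule
\textbf{Updates} & \textbf{Executed regret} & \textbf{Stationary regret}\\
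\midrule
Every step & proved & false (Proposition~\ref{prop:false})\\
Doubling & proved & proved\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}
Let $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$ have $S$ states, $A$ actions and discount $\gamma\in[0,1)$. At step $t\ge1$ the agent plays the pair $x_t=(s_t,a_t)$. It then observes $(R_t,s_{t+1})$, whose law depends only on $x_t$. Here $R_t\in[0,\Rm]$ has mean $r(x_t)$, and $s_{t+1}\sim P(\cdot|x_t)$. We write $V^\pi$ for the value of a stationary policy, $\Vo$ and $\Qo$ for the optimal values, $\Vm=\Rm/(1-\gamma)$, and $Pf(x)=\sum_{s'}P(s'|x)f(s')$.

\subsection{Bayesian RL}
A belief $b$ supplies a predictive kernel $P_b$, a predictive mean reward $r_b$, and an epistemic uncertainty $\mathcal E_b(x)\in[0,\Em]$. Let $N=N^t(x)$ count the plays of $x$ before step $t$, and let $\hat P$ and $\hat r$ be the empirical kernel and mean reward. At an unvisited pair, $\hat r=0$ and $\hat P$ is arbitrary. The \emph{frequentist instance} takes $P_b=\hat P$, $r_b=\hat r$, $\mathcal E_b=1/\sqrt N$ and $\Em\ge1$.

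\subsection{Metrics for Exploration}\label{sec:metrics}
The agent holds a stationary policy $\pi_t$ and plays $a_t=\pi_t(s_t)$. Let $\mathcal F_t$ be the history up to and including $s_t$ and $\pi_t$, and let $\E_t=\E[\,\cdot\mid\mathcal F_t]$. The per-step regret $\Delta_t\in[0,\Vm]$ has two definitions:
\[
\textbf{Executed}\quad \Vo(s_t)-\E_t\sum_{k\ge0}\gamma^k r(x_{t+k}),
\qquad\quad
\textbf{Stationary}\quad \Vo(s_t)-V^{\pi_t}(s_t).
\]
The first is used by \citet{kakade03}, \citet{strehl08} and \citet{he21}. The second is the one in \citet{ma25}. In either case $\mathrm{Regret}(T)=\sum_{t\le T}\Delta_t$, and the sample complexity is the number of steps with $\Delta_t>\epsilon$.

\section{Methodology}
\subsection{Epistemic Guidance}
Given a scaling factor $\eta$, \texttt{EUBRL} plans with the kernel $P^t=P_b$ and the reward
\[
r^t=(1-P_U)\,r_b+P_U\,\eta\,\mathcal E_b,\qquad P_U=\mathcal E_b/\Em .
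\]
In the frequentist instance this is
\begin{equation}\label{eq:reward}
r^t=\Big(1-\frac1{\Em\sqrt N}\Big)\hat r+\frac{\eta}{\Em N},
\end{equation}
read as $+\infty$ when $N=0$.

\subsection{Algorithm}\label{sec:alg}
\citet{ma25} require the planned value to be at most $\Vm$, and their proofs treat this as a truncation. Accordingly, an update solves
\begin{equation}\label{eq:bellman}
V^t(s)=\min\Big\{\Vm,\ \max_a\,(r^t+\gamma P^tV^t)(s,a)\Big\}.
\end{equation}
It then picks any $\pi_t$ with $V^t(s)\le(r^t+\gamma P^tV^t)(s,\pi_t(s))$ for all $s$. Every greedy policy qualifies. Between updates, $r^t$, $P^t$, $V^t$ and $\pi_t$ stay fixed.

For a confidence level $\delta\in(0,1]$ and a tolerance $\lambda\in(0,1]$, put
\[
\rho=\lambda(1-\gamma),\qquad \ell=\log\frac{24SA}{\delta},\qquad \iota=\log\frac3\rho,\qquad B=3c+S\iota .
\]
Here $c=\eta/(\Em\Vm)$ in the frequentist instance; Appendix~\ref{app:bayes} gives $c$ for a prior. Algorithm~1 of \citet{ma25} leaves the update times as a design choice. We consider two schedules, each starting with an update at $t=1$.
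\begin{itemize}
\item \textbf{Every step.} This is their choice for discounted MDPs.
\item \textbf{Doubling.} Update after step $t$ if $N^{t+1}(x_t)\in\{1,2,4,\dots\}$ and $N^{t+1}(x_t)\le 2B/\rho$.
\end{itemize}
A \emph{setting} is a schedule together with a definition of $\Delta_t$. We call it \emph{admissible} unless it pairs every-step updates with stationary regret.

\section{Theoretical Analysis}
We first state the estimate behind all the upper bounds. We then specialize it to regret, sample complexity and priors, and end with the setting in which the bounds fail. Proofs are in the appendices.

\subsection{Regret Decomposition}
Per-step regret is an expected discounted sum of the gaps $g(s,a)=\Vo(s)-\Qo(s,a)$. We control it in three steps, described here with $\Vm=1$. \textbf{Quasi-optimism}: a slightly convex function of $\Vo$ is a subsolution of \eqref{eq:bellman}, so $V^t\ge\Vo-2\lambda$. \textbf{Accuracy}: exponentiating the excess of $V^t$ over a slightly concave function of $\Vo$ gives a potential $\Psi^t\in[0,2]$ with
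\[
\tfrac12g(x)\le\gamma P\Psi^t(x)-\Psi^t(s)+\mathcal O(\rho+B/N),\qquad x=(s,\pi_t(s)).
\]
\textbf{Drift}: the $n$-th observation of a transition lowers $V^t$ by at most $1/n$, so the potential nearly telescopes even when the model changes at every step. The curvature of these functions does the work usually done by variance bounds.

\begin{theorem}[Bound of Clipped Regret]\label{thm:main}
Run the frequentist instance with $c\ge\frac{3\ell}{2\lambda}$ on any MDP, in any admissible setting. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sum_{t=1}^\infty\big(\Delta_t-36\lambda\Vm\big)_+\le\frac{120\,\Vm SAB\iota}{1-\gamma}.
\end{equation}
\end{theorem}

\subsection{Frequentist Bounds}
The scaling factor $\Em\Upsilon+\Rm\sqrt m$ of \citet{ma25} equals
\[
\eta(\mu)=(7\Em\ell+1)\Vm/\mu ,
\]
where $\mu\in(0,1]$ is the parameter that they call $\lambda$. We use their values of $\mu$ and set $\lambda=\mu/4$.

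\begin{theorem}\label{thm:regret}
Fix $T\in\mathbb N$. Let $\ell_T=\log(1+\frac T{SA})$, $\mu=\min\big\{1,3\sqrt{SA\ell\ell_T/((1-\gamma)T)}\big\}$ and $\eta=\eta(\mu)$. In any admissible setting, with probability at least $1-\delta$,
\[
\mathrm{Regret}(T)\le\Rm\cdot\widetilde{\mathcal O}\left(\frac{\sqrt{SAT}}{(1-\gamma)^{1.5}}+\frac{S^2A}{(1-\gamma)^2}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:pac}
Fix $\epsilon\in(0,\Vm]$. Let $\mu=\epsilon/(18\Vm)$ and $\eta=\eta(\mu)$. In any admissible setting, with probability at least $1-\delta$, the number of steps with $\Delta_t>\epsilon$ is
\[
\mathcal O\left(\frac{\Rm^2SA\,\ell\iota}{\epsilon^2(1-\gamma)^3}+\frac{\Rm S^2A\,\iota^2}{\epsilon(1-\gamma)^2}\right).
\]
\end{theorem}

The first term is linear in $\log(1/\delta)$, as in \citet{ma25}. The second no longer depends on $\delta$.

\subsection{From Frequentist to Bayesian}
\begin{definition}\label{def:class}
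A prior belongs to $\mathfrak C$ if there are constants $C_R,C_T\ge0$ and $\kappa_1,\kappa_2>0$ such that, at every time and pair, with $n=\max\{N,1\}$,
\[
|r_b-\hat r|\le\frac{C_R}n,\qquad \|P_b-\hat P\|_1\le\frac{C_TS}n\ \ (\text{if }N\ge1),\qquad \frac{\kappa_1}{\sqrt n}\le\mathcal E_b\le\frac{\kappa_2}{\sqrt n}.
\]
\end{definition}
These are the weakly informative priors of \citet{ma25} with uncertainty $\Theta(1/\sqrt n)$. Their decomposable priors with this rate also qualify (Appendix~\ref{app:bayes}). Independence across pairs is not assumed.

\begin{theorem}\label{thm:bayes}
For every prior in $\mathfrak C$, each of the bounds in Theorems~\ref{thm:regret} and~\ref{thm:pac} is attained by an instance of \texttt{EUBRL} with doubling updates, for both definitions of $\Delta_t$. In the second term, $S^2A$ is replaced by $SA(S+\Lambda)$, where $\Lambda=C_TS+C_R/\Vm$. The hidden constants depend only on $\kappa_2/\kappa_1$.
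\end{theorem}

For uniform and bounded priors, $C_T$ and $C_R$ are constants, and the frequentist rates are recovered.

\begin{corollary}\label{cor:dir}
Give each pair a $\mathrm{Dir}(\alpha\one)$ prior on transitions and a $\mathcal N(\mu_0,1/\tau_0)$ prior on the mean reward, with known precision $\tau$. With the uncertainty measure of \citet{ma25}, this prior lies in $\mathfrak C$, with constants independent of $S$, $A$ and $\gamma$.
\end{corollary}

\subsection{Failure of the Remaining Setting}
An agent that updates at every step can hold a bad policy for a long time and abandon it as soon as the bad action is tried. Stationary regret charges it for the whole wait.

\begin{proposition}\label{prop:false}
For all sufficiently large $H=1/(1-\gamma)$, there is an MDP with $S=A=2$ and $\Rm=1$ with the following property. Run the frequentist instance with every-step updates, any tie-breaking, and any $C=\eta/\Em\ge H$. With probability at least $3/4$, the stationary regret exceeds $1/(2H)$ in at least $CH^{2.5}/40$ of the first $CH^4$ steps.
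\end{proposition}

Take $\delta=1/2$. For $\epsilon=1/(2H)$, the prescribed $\eta$ has $C\ge H^3$. There are then $\Omega(H^{5.5})$ bad steps, whereas the bound of Theorem~\ref{thm:pac} is $\widetilde{\mathcal O}(H^5)$. For $T=\lceil H^{10}\rceil$, the prescribed $\eta$ has $C=\widetilde\Theta(H^{5.5})$, so $CH^4\le T$. The regret is then $\widetilde\Omega(H^7)$, whereas the bound of Theorem~\ref{thm:regret} is $\widetilde{\mathcal O}(H^{6.5})$. The corresponding gap in \citet{ma25} is in the bound on $\sum_tJ^t_\gamma(s_t)$, where a Bellman inequality for $\pi_t$ is unrolled along actions chosen by later policies.

\section{Related Works}
\paragraph{Quasi-Optimism}
The closest works are \citet{lee25} and \citet{ma25}. The division into quasi-optimism and accuracy comes from them, and the quadratic corrections of \citet{lee25} are second-order counterparts of our transforms. In episodic MDPs, \citet{menard21} used $1/N$ bonuses for pure exploration, and \citet{zamir26b} use under-optimism with variance-aware bonuses to remove logarithmic factors.

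\paragraph{Provably Efficient RL}
For discounted MDPs, \citet{he21} obtained the optimal leading term for regret. \citet{lattimore12} obtained the optimal horizon dependence for sample complexity, and \citet{zhang21} the optimal leading term for small $\epsilon$. \citet{zamir26a} prove variance-dependent bounds for a related regret notion, using Bernstein bonuses and doubling. Our bounds are worst-case only. Doubling is standard \citep{jaksch10}, as is ending updates after a fixed count \citep{strehl08}. Clipping small errors follows \citet{simchowitz19} and \citet{zhang21}.

\paragraph{Uncertainty Quantification}
The products behind our logarithmic transforms are betting martingales \citep{ville39,waudby24}. Inequality~\eqref{eq:net} is a finite-net version of the Donsker--Varadhan change of measure. Exponential utilities were used for exploration by \citet{odonoghue21}. Lemma~\ref{lem:drift} is in the spirit of entrywise perturbation bounds for Markov chains \citep{ocinneide93}.

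\section{Conclusion}
The regret and sample complexity bounds for \texttt{EUBRL} follow from one clipped estimate, proved with convexity and Ville's inequality. We have not reproved the episodic analogues in \citet{ma25}, or their intermediate bound with epistemic resistance, which affects only constants in the final results. For general priors we prove the bounds under doubling only. Every-step updates would need a drift estimate for the posterior, which Definition~\ref{def:class} does not supply.

\begin{thebibliography}{99}
\bibitem[He et~al.(2021)]{he21} J.~He, D.~Zhou, and Q.~Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. \emph{NeurIPS}, 2021.
\bibitem[Jaksch et~al.(2010)]{jaksch10} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 11, 2010.
\bibitem[Kakade(2003)]{kakade03} S.~Kakade. \emph{On the Sample Complexity of Reinforcement Learning}. PhD thesis, University College London, 2003.
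\bibitem[Lattimore and Hutter(2012)]{lattimore12} T.~Lattimore and M.~Hutter. PAC bounds for discounted MDPs. \emph{ALT}, 2012.
\bibitem[Lee and Oh(2025)]{lee25} H.~Lee and M.~Oh. Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR}, 2025. arXiv:2503.00810.
\bibitem[Ma and Lee(2025)]{ma25} J.~Ma and W.~S. Lee. EUBRL: Epistemic uncertainty directed Bayesian reinforcement learning. arXiv:2512.15405, 2025.
\bibitem[M\'enard et~al.(2021)]{menard21} P.~M\'enard, O.~D. Domingues, A.~Jonsson, E.~Kaufmann, E.~Leurent, and M.~Valko. Fast active learning for pure exploration in reinforcement learning. \emph{ICML}, 2021.
\bibitem[O'Cinneide(1993)]{ocinneide93} C.~A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numerische Mathematik}, 65, 1993.
\bibitem[O'Donoghue(2021)]{odonoghue21} B.~O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. \emph{NeurIPS}, 2021.
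\bibitem[Simchowitz and Jamieson(2019)]{simchowitz19} M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. \emph{NeurIPS}, 2019.
\bibitem[Strehl and Littman(2008)]{strehl08} A.~L. Strehl and M.~L. Littman. An analysis of model-based interval estimation for Markov decision processes. \emph{JCSS}, 74, 2008.
\bibitem[Ville(1939)]{ville39} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem[Waudby-Smith and Ramdas(2024)]{waudby24} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{JRSS B}, 86, 2024.
\bibitem[Zamir et~al.(2026a)]{zamir26a} G.~Zamir, M.~Zurek, and Y.~Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
\bibitem[Zamir et~al.(2026b)]{zamir26b} G.~Zamir, V.~Boone, M.~Zurek, and Y.~Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
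\bibitem[Zhang et~al.(2021)]{zhang21} Z.~Zhang, Y.~Zhou, and X.~Ji. Model-free reinforcement learning: From clipped pseudo-regret to sample complexity. \emph{ICML}, 2021.
\end{thebibliography}

\appendix

\section{Notations and Preliminary Constructions}
To prove Theorem~\ref{thm:main}, rescale the rewards and $\eta$ so that $\Vm=1$. Then $R_t\in[0,1-\gamma]$. We may assume $\lambda<1/36$, since otherwise the left side of \eqref{eq:main} vanishes. In particular $B\ge\iota\ge4$.

\paragraph{Comparison}
Call $W\le\Vm$ a \emph{subsolution} at time $t$ if every state $s$ has an action $a$ with $W(s)\le(r^t+\gamma P^tW)(s,a)$. The right side of \eqref{eq:bellman} is a monotone contraction, so every subsolution satisfies $W\le V^t$.

\paragraph{The model}
Apart from Lemma~\ref{lem:drift}, the proof uses only three facts about the model. First, $c\ge\ell/\lambda$. Second, $r^t\ge2$ at unvisited pairs. Third, at visited pairs and for all $V:\mathcal S\to[-1,1]$,
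\begin{equation}\label{eq:model}
\frac{\ell}{\lambda N}-\rho\ \le\ (r^t+\gamma P^tV)-(\hat r+\gamma\hat PV)\ \le\ \frac cN .
\end{equation}
Here $N,\hat r,\hat P$ are the data from which the model was built. For \eqref{eq:reward}, the middle term is $c/N-P_U\hat r$. So \eqref{eq:model} follows from $c\ge\frac{3\ell}{2\lambda}$ and $0\le P_U\hat r\le\frac{1-\gamma}{\sqrt N}\le\rho+\frac1{4\lambda N}$.

\paragraph{Two transforms}
On $[0,1]$, let
\[
\psi(z)=\lambda^{-1}\log(1+\lambda z),\qquad \phi(z)=\psi(1)-\psi(1-z).
\]
Both vanish at $0$ and have slopes in $[1-\lambda,1]$. The function $\psi$ is concave and $\phi$ is convex. Hence, for $R\in[0,1-\gamma]$ and $z\in[0,1]$,
\begin{equation}\label{eq:transforms}
\phi(R+\gamma z)\le R+\gamma\phi(z),\qquad \psi(R+\gamma z)\ge R-\rho+\gamma\psi(z).
\end{equation}

\section{High Probability Events}
\begin{lemma}\label{lem:ville}
Let each $X_t$ be positive, bounded and $\mathcal F_{t+1}$-measurable, and let $u>0$. With probability at least $1-e^{-u}$, for all $T$,
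\[
\sum_{t\le T}\log X_t\le\sum_{t\le T}\log\E_tX_t+u .
\]
\end{lemma}
\begin{proof}
The product $\prod_{t\le T}X_t/\E_tX_t$ is a nonnegative martingale with mean one. By Ville's inequality, such a martingale ever exceeds $e^u$ with probability at most $e^{-u}$.
\end{proof}

\begin{lemma}\label{lem:events}
With probability at least $1-\delta/2$, at all times and visited pairs, and for all $f:\mathcal S\to[0,2]$,
\begin{align}
\hat r+\gamma\hat P\phi(\Vo)&\ge\phi(\Qo)-\frac\ell{\lambda N},\label{eq:low}\\
\hat r+\gamma\hat P\psi(\Vo)&\le\psi(\Qo)+\frac\ell{\lambda N}+\rho,\label{eq:up}\\
\hat Pf&\le\log Pe^f+\frac{\ell+S\iota}N+\rho.\label{eq:net}
\end{align}
\end{lemma}
\begin{proof}
Fix a pair $x$. In each use of Lemma~\ref{lem:ville}, set $X_t=1$ when $x_t\ne x$. When $x_t=x$, the variable $Y_t=R_t+\gamma\Vo(s_{t+1})\in[0,1]$ has conditional mean $\Qo(x)$.

Take $X_t=1+\lambda(1-Y_t)$ and $u=\ell$. Then the sample mean of $\phi(Y_t)$ is at least $\phi(\Qo)-\ell/(\lambda N)$. With $X_t=1+\lambda Y_t$ instead, the sample mean of $\psi(Y_t)$ is at most $\psi(\Qo)+\ell/(\lambda N)$. Now \eqref{eq:transforms} gives \eqref{eq:low} and \eqref{eq:up}.

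At most $(3/\rho)^S=e^{S\iota}$ functions $f:\mathcal S\to[0,2]$ take values in $\rho\mathbb Z$. For each of them take $X_t=e^{f(s_{t+1})}$ and $u=\ell+S\iota$. Rounding a general $f$ down to this grid gives \eqref{eq:net}. The total failure probability is at most $3SAe^{-\ell}\le\delta/2$.
\end{proof}

Let $\sigma$ be the first $t$ at which the data gathered before step $t$ violate \eqref{eq:low}, \eqref{eq:up} or \eqref{eq:net}. It is a stopping time, and $\sigma=\infty$ with probability at least $1-\delta/2$.

\section{Proofs for Infinite-horizon Discounted MDPs}
\subsection{Quasi-Optimism}
\begin{lemma}\label{lem:opt}
If $t<\sigma$, then $V^t\ge\Vo-2\lambda$.
\end{lemma}
\begin{proof}
Let $W=\phi(\Vo)-\lambda\ge\Vo-2\lambda$. Let $x=(s,a)$ with $a$ optimal at $s$. If $x$ has been visited, \eqref{eq:model} and \eqref{eq:low} give
\[
(r^t+\gamma P^tW)(x)\ge\phi(\Qo(x))-\rho-\gamma\lambda=W(s).
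\]
Otherwise the left side is at least $2-\lambda\ge W(s)$. So $W$ is a subsolution.
\end{proof}

\subsection{Boundedness of Accuracy}
For $t<\sigma$, define
\[
D^t=V^t-\psi(\Vo)+2\lambda,\qquad \Psi^t=e^{D^t}-1 .
\]
By Lemma~\ref{lem:opt}, $0\le D^t\le1+2\lambda<\log3$. Hence $0\le\Psi^t\le2$.

\begin{lemma}\label{lem:acc}
Let $t<\sigma$ and $x=(s,\pi_t(s))$, and let $N$ be the count of $x$ at the latest update. With $B/0=\infty$,
\[
\tfrac12g(x)+\Psi^t(s)\le\gamma P\Psi^t(x)+12\rho+3\min\{1,B/N\}.
\]
\end{lemma}
\begin{proof}
The left side is at most $3$, so assume $N>B$. By the choice of $\pi_t$, then \eqref{eq:model} and \eqref{eq:up},
\[
V^t(s)\le\hat r+\gamma\hat PV^t+\frac cN\le\psi(\Qo(x))+\gamma\hat PD^t-2\gamma\lambda+\rho+\frac{2c}N .
\]
Since $\psi'\ge\frac12$, we have $\psi(\Qo(x))\le\psi(\Vo(s))-\frac12g(x)$. Using this, and then \eqref{eq:net} with $f=\gamma D^t$,
\[
D^t(s)+\tfrac12g(x)\le\gamma\hat PD^t+3\rho+\frac{2c}N\le\log Pe^{\gamma D^t}+\beta,\qquad \beta=4\rho+\frac BN .
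\]
Exponentiate, and use $1+z\le e^z$ and the convexity bound $e^{\gamma D^t}\le1+\gamma\Psi^t$:
\[
e^{D^t(s)}\big(1+\tfrac12g(x)-\beta\big)\le1+\gamma P\Psi^t(x).
\]
As $1\le e^{D^t(s)}\le3$, the left side is at least $1+\Psi^t(s)+\frac12g(x)-3\beta$.
\end{proof}

\subsection{Boundedness of Drift}
The next lemma is deterministic and is needed only for every-step updates. Let $N^t(x,s')$ count the transitions from $x$ to $s'$ before step $t$.

\begin{lemma}\label{lem:drift}
In the frequentist instance with every-step updates, let $n=N^{t+1}(x_t,s_{t+1})$. Then $V^{t+1}\ge(1-1/n)V^t$.
\end{lemma}
\begin{proof}
The rewards \eqref{eq:reward} are nonnegative, hence so are the values. This settles $n=1$. For $n\ge2$, put
\[
\theta=1-1/n,\qquad v=V^t(s_t),\qquad \chi(z)=\theta z+(1-\theta)(z-v)_+,\qquad W=\chi(V^t).
\]
Since $\theta V^t\le W\le V^t$, it suffices to show that $W$ is a subsolution at time $t+1$.

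The function $\chi$ is convex, increasing and $1$-Lipschitz, and $\chi(0)=0$. At any state, with the action of $\pi_t$, Jensen's inequality therefore gives
\[
W\le\chi(r^t+\gamma\hat PV^t)\le r^t+\gamma\chi(\hat PV^t)\le r^t+\gamma\hat PW .
\]
This suffices at states other than $s_t$, where the model does not change.

At $x=x_t$, multiply $v\le(r^t+\gamma\hat PV^t)(x)$ by $N^t(x)$ and separate the signs:
\[
\sum_{s'}N^t(x,s')\Big[(1-\gamma)v+\gamma\big(v-V^t(s')\big)_+\Big]
\le N^t(x)r^t(x)+\gamma\sum_{s'}N^t(x,s')\big(V^t(s')-v\big)_+ .
\]
Replace $V^t$ by $W$ and $v$ by $W(s_t)=\theta v$. This multiplies the left side by $\theta$ and leaves the right side unchanged. Now pass to the counts and reward at time $t+1$. Each count grows by a factor of at most $1/\theta$, so the left side ends no larger than it began. The right side does not decrease, because
\[
N^t(x)r^t(x)=c+(1-P_U)\sum_{i<t:\,x_i=x}R_i
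\]
is nondecreasing in $t$. The resulting inequality is the subsolution condition at $s_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{A one-step recursion}
Let $\Delta'_{t+1}$ equal $\Delta_{t+1}$ for executed regret and $(\Vo-V^{\pi_t})(s_{t+1})$ for stationary regret. In both cases $\Delta_t=g(x_t)+\gamma\E_t\Delta'_{t+1}$. For $t<\sigma$, put
\[
Z_t=\tfrac16\Delta_t+\tfrac13\Psi^t(s_t),\qquad Z'_{t+1}=\tfrac16\Delta'_{t+1}+\tfrac13\Psi^t(s_{t+1}).
\]
Both lie in $[0,1]$. Let $\tilde N_t$ be the count of $x_t$ at the latest update. Lemma~\ref{lem:acc} gives
\begin{equation}\label{eq:Z}
Z_t\le\gamma\E_tZ'_{t+1}+4\rho+\min\{1,B/\tilde N_t\}.
\end{equation}
If $t+1<\sigma$, then $Z'_{t+1}\le Z_{t+1}+d_t$, with $d_t$ chosen as follows.
\begin{itemize}
\item Under doubling, $d_t$ is the indicator of an update after step $t$. Without an update, $Z'_{t+1}=Z_{t+1}$.
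\item Under every-step updates, $d_t=1/N^{t+1}(x_t,s_{t+1})$. Admissibility gives $\Delta'_{t+1}=\Delta_{t+1}$. Lemma~\ref{lem:drift} gives $D^t\le D^{t+1}+d_t$, hence $\Psi^t\le\Psi^{t+1}+3d_t$.
\end{itemize}
Let $G_t=(Z_t-6\lambda)_+$ for $t<\sigma$, and $G_t=0$ otherwise. Define
\[
w_q(n)=\big(\min\{1,q/n\}-\rho\big)_+,\qquad m_t=w_B(\tilde N_t)+(d_t-\rho)_++\one\{\sigma=t+1\}.
\]
Then $G_t\in[0,1]$ and $m_t\in[0,3]$. Subtract $6\lambda=6\gamma\lambda+6\rho$ from both sides of \eqref{eq:Z}. This yields
\begin{equation}\label{eq:G}
G_t\le\E_t[\gamma G_{t+1}+m_t],
\end{equation}
which also holds trivially for $t\ge\sigma$.

\paragraph{Bounding $\sum_t m_t$}
For $q\ge1$,
\[
\sum_{n\ge0}w_q(n)\le1+\int_0^\infty w_q(z)\,dz=1+q\log(1/\rho)\le q\iota .
\]
Both schedules ensure $\tilde N_t\ge\min\{N^t(x_t)/2,\,B/\rho\}$, so $w_B(\tilde N_t)\le w_{2B}(N^t(x_t))$. Summing pair by pair gives $\sum_tw_B(\tilde N_t)\le2SAB\iota$.

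Under every-step updates, summing $w_1$ over the $S^2A$ transitions gives $\sum_t(d_t-\rho)_+\le S^2A\iota\le SAB\iota$. Under doubling, each pair triggers at most $\log_2(4B/\rho)\le2(B+\iota)\le B\iota$ updates. On every trajectory, therefore,
\[
\sum_t m_t\le3SAB\iota+1 .
\]

\paragraph{Bounding $\sum_t G_t$}
Apply Lemma~\ref{lem:ville} to $X_t=5-\gamma G_{t+1}-m_t\in[1,5]$ with $u=\log(2/\delta)$. By \eqref{eq:G}, $\E_tX_t\le5-G_t$. The logarithm has slope between $\frac15$ and $1$ on $[1,5]$, so
\[
\log X_t\ge\log(5-G_{t+1})+\tfrac{1-\gamma}5G_{t+1}-m_t .
\]
The terms $\log(5-G_t)$ telescope. With probability at least $1-\delta/2$,
\[
\frac{1-\gamma}5\sum_{t\ge1}G_t\le\sum_tm_t+\log\frac2\delta+\log\frac54+\frac15\le3SAB\iota+\ell\le4SAB\iota .
\]
When $\sigma=\infty$, we have $(\Delta_t-36\lambda)_+\le6G_t$ for all $t$. A union bound proves \eqref{eq:main}. \qed

\subsection{Regret and Sample Complexity}\label{app:rates}
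Return to the original units. For $\eta=\eta(\mu)$ and $\lambda=\mu/4$, we have $\frac{7\ell}{4\lambda}\le c\le\frac{2\ell}\lambda$. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:mu}
\sum_t(\Delta_t-9\mu\Vm)_+\le\frac{120\,\Vm SA\iota}{1-\gamma}\Big(\frac{24\ell}\mu+S\iota\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Put $M=\sqrt{SAT\ell/(1-\gamma)}$, so that $\mu T\le3M\sqrt{\ell_T}$. If $T\le SA$ or $\mu=1$, the trivial bound $T\Vm$ suffices. Otherwise $\ell_T\ge\log2$, so $SA\ell/((1-\gamma)\mu)\le M$ and $\iota=\mathcal O(\log\frac{T}{1-\gamma})$. By \eqref{eq:mu},
\[
\mathrm{Regret}(T)\le\Vm\cdot\mathcal O\Big(M\big(\sqrt{\ell_T}+\iota\big)+\frac{S^2A\iota^2}{1-\gamma}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Here $9\mu\Vm=\epsilon/2$, so each step with $\Delta_t>\epsilon$ adds at least $\epsilon/2$ to the left side of \eqref{eq:mu}. Divide by $\epsilon/2$.
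\end{proof}

\section{From Frequentist to Bayesian}\label{app:bayes}
\subsection{Properties of Priors}
\citet{ma25} call a prior decomposable if, whatever the true MDP,
\[
P_b-P=f_1(\hat P-P)+f_2(P_{b_0}-P),\qquad r_b-r=f_3(\hat r-r)+f_4(r_{b_0}-r).
\]
The coefficients depend only on the count and the prior $b_0$, with $f_1,f_3\le1$, $f_2=\mathcal O(S/n)$ and $f_4=\mathcal O(1/n)$. The posterior depends only on the data, and the data could have come from the empirical MDP itself. Taking that MDP as the true one gives $P_b-\hat P=f_2(P_{b_0}-\hat P)$ and $r_b-\hat r=f_4(r_{b_0}-\hat r)$. The first two conditions of Definition~\ref{def:class} follow.

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Work in units with $\Vm=1$, and set
\[
\kappa=\frac{\kappa_2}{\kappa_1},\qquad c_0=\Lambda+\frac{\ell+\kappa^2}\lambda,\qquad \eta=\frac{\Em c_0}{\kappa_1^2},\qquad c=\Lambda+\kappa^2c_0 .
\]
At a visited pair, the middle term of \eqref{eq:model} equals
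\[
\big[(1-P_U)(r_b-\hat r)+\gamma(P_b-\hat P)V\big]-P_U\hat r+\eta\,\mathcal E_b^2/\Em .
\]
The bracket is at most $\Lambda/N$ in absolute value. Since $\Em\ge\kappa_1$, we have $0\le P_U\hat r\le(1-\gamma)\kappa/\sqrt N\le\rho+\kappa^2/(\lambda N)$. The last term lies in $[c_0/N,\kappa^2c_0/N]$. Hence \eqref{eq:model} holds. At an unvisited pair, $r^t\ge c_0-C_R\ge2$. Also $c\ge\ell/\lambda$.

The doubling case of the proof of Theorem~\ref{thm:main} used nothing else about the model. So \eqref{eq:main} holds with $B=\mathcal O_\kappa(\ell/\lambda+\Lambda+S\iota)$. Choosing $\lambda=\mu/4$ and arguing as in Appendix~\ref{app:rates} gives both bounds.
\end{proof}

\subsection{Dirichlet and Normal Priors}
\begin{proof}[Proof of Corollary~\ref{cor:dir}]
Conjugacy gives
\[
P_b-\hat P=\frac{S\alpha}{N+S\alpha}(P_{b_0}-\hat P),\qquad r_b-\hat r=\frac{\tau_0}{\tau_0+N\tau}(\mu_0-\hat r).
\]
So we may take $C_T=2\alpha$ and $C_R=(1+\tau_0/\tau)(|\mu_0|+\Rm)$. The uncertainty is
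\[
\mathcal E_b=\sqrt{\frac{1-\|P_b\|_2^2}{N+S\alpha+1}}+\frac1{\sqrt{\tau_0+N\tau}},
\]
so we may take $\kappa_1=(\tau_0+\tau)^{-1/2}$ and $\kappa_2=1+\min\{\tau_0,\tau\}^{-1/2}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}
The upper bounds do not depend on this appendix. Throughout, $H$ is sufficiently large.

\paragraph{Problem Setting}
The states are $0$ and $1$, and the agent starts at $0$. The action \texttt{stay} keeps the state and pays $0$. At state $0$, the action \texttt{go} pays $0$ and moves to $1$ with probability $H^{-2}$. At state $1$, \texttt{go} pays $1$ and moves to $0$. Counting only the first reward gives $\Vo(0)\ge\gamma/(H+\gamma)>1/(2H)$. Every policy that uses \texttt{stay} somewhere has value $0$ at state $0$. Put
\[
K=\frac{C\sqrt H}9\le C^2,\qquad L=\frac{KH^2}2,\qquad \xi=\frac C{4K^2}=\frac{81}{4HC}.
\]
After $k$ plays, $(1,\texttt{go})$ has planning reward $f(k)=1-1/(\Em\sqrt k)+C/k$, and any other pair has $C/k$. On $[1,K]$ we have $-f'(z)\ge C/(2z^2)\ge2\xi$.

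\paragraph{Claim}
\emph{If $s_t=0$, $k=N^t(1,\texttt{go})\in[C,K]$ and $N=N^t(0,\texttt{go})\ge L/2$, then $\pi_t$ uses \texttt{stay} somewhere.}

Suppose not, and write $v_i=V^t(i)$. Exactly $k$ of the $N$ plays of $(0,\texttt{go})$ reached state $1$, so
\begin{equation}\label{eq:two}
v_1\le f(k)+\gamma v_0,\qquad (N/H+\gamma k)\,v_0\le C+\gamma kv_1 .
\end{equation}
Thus $v_1\le2+v_0$ and $v_0\le4(1+v_1)/H$, which give $v_0,v_1\le3$. The truncation is therefore inactive, and $n=N^t(1,\texttt{stay})$ satisfies $v_1\ge C/n+\gamma v_1$. So $HC/n\le v_1\le3$. Let $t'<t$ be the last play of $(1,\texttt{stay})$. Since that action was chosen at $t'$,
\begin{equation}\label{eq:contra}
V^{t'}(1)\le\frac{HC}{n-1}\le v_1+\frac{2HC}{n^2}\le v_1+\frac{18}{HC}<v_1+\xi .
\end{equation}

At time $t'$, the pair $(1,\texttt{go})$ had been played $j<k$ times, and $(0,\texttt{go})$ had reached state $1$ in $j+1$ of $N'\le N$ plays. We show that
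\[
W(1)=v_1+\xi,\qquad W(0)=v_0-(k-j)\xi
\]
is a subsolution at $t'$, which contradicts \eqref{eq:contra}. At state $1$, we have $f(j)\ge f(k)+2(k-j)\xi$, where $f(0)=\infty$. With \eqref{eq:two} this gives $W(1)\le f(j)+\gamma W(0)$. At state $0$ we need
\[
\big(N'/H+\gamma(j+1)\big)W(0)\le C+\gamma(j+1)W(1).
\]
This is clear if $W(0)\le0$. Otherwise use \eqref{eq:two} and $\xi N/H\ge9\sqrt H/16\ge3\ge v_1$. The left side is at most
\[
(N/H+\gamma k)W(0)\le C+\gamma kv_1-3(k-j)\le C+\gamma jv_1 ,
\]
which proves the claim.

\paragraph{Counting the bad steps}
If \texttt{stay} is played at state $i$ with count $n\ge1$, then
\[
HC/n\ge V^t(i)\ge\min\{H,\,C/N^t(i,\texttt{go})\},
\]
so $n\le\max\{C,HN^t(i,\texttt{go})\}$. Also $N^t(1,\texttt{go})\le N^t(0,\texttt{go})$. While $N^t(0,\texttt{go})\le L$, all four counts are therefore at most $HL+1$. So $N^t(0,\texttt{go})$ passes $L$ within $CH^4$ steps.

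The number of moves to state $1$ in the first $N$ plays of $(0,\texttt{go})$ is $\mathrm{Binomial}(N,H^{-2})$ and is nondecreasing in $N$. Its mean is at least $K/4\ge2C$ at $N=\lceil L/2\rceil$, and at most $K/2$ at $N=\lfloor L\rfloor$. By Chebyshev's inequality at these two points, with probability $1-\mathcal O(1/K)\ge3/4$ it lies in $[C,K]$ for all $N\in[L/2,L]$. The claim then applies at each play of $(0,\texttt{go})$ with count in this range. There are at least $L/2-1\ge CH^{2.5}/40$ such steps, and each has stationary regret $\Vo(0)>1/(2H)$. \qed

\medskip\noindent
The same proof works for any truncation level above $H$, so the failure is not caused by the level chosen in \eqref{eq:bellman}.

\end{document}
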